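# Variable Selection in the Cox Proportional Hazards Model with Omitted Covariates: Three Minimax Thresholds

Claude

*Autonomous unpublished manuscript*

SUMMARY: Consistency theorems for variable selection in Cox regression usually presume that every covariate affecting the hazard is a candidate. Ni & Cai (2018) asked whether the generalized information criterion still finds the nonzero coefficients when some covariates are omitted. We show that it can drop an active covariate and select an inactive one, and that no penalty coefficient restores consistency. We then determine what the best procedure can do. Suppose there are $n$ subjects and $d$ candidates, and that the omitted covariates are independent of the candidates. The smallest coefficient size that permits model recovery has order $(\log d/n)^{1/2}$ if the omitted covariates are constant in time and do not affect censoring. It has order $\max\{(\log d/n)^{1/2},n^{-1/3}\}$ if they may vary in time, and $(\log d/n)^{1/3}$ if they may affect censoring. Each threshold is attained in polynomial time by a modified information criterion, and each has a matching lower bound. The candidates may be discrete, correlated and far more numerous than the subjects. No model is fitted for censoring or for the omitted covariates.

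KEY WORDS: Cox proportional hazards model; dependent censoring; frailty; generalized information criterion; minimax rate; omitted covariates; variable selection.

## 1. Introduction

A survival study rarely records every determinant of risk, and recorded variables are often discarded before selection begins. In the breast cancer analysis of Ni & Cai (2018), for example, screening reduced 468 genes to 35. In linear regression, an omitted covariate that is independent of the candidates only adds noise. In Cox regression it changes the composition of the risk sets, so hazards are no longer proportional and the partial likelihood estimator is biased (Struthers & Kalbfleisch, 1986; Bretagnolle & Huber-Carol, 1988; Bifenzi & Jacqmin-Gadda, 2026).

For a correctly specified Cox model, Bradic et al. (2011) established oracle properties of penalized estimators, and Luo et al. (2015) proved consistency of the extended BIC. Ni & Cai (2018) proved consistency of the generalized information criterion for a growing true model when $d^4/n\to0$. They left open what happens when active covariates are missing from the candidates. General criteria for misspecified models (Basu et al., 2014) seek the best approximating model, which need not consist of the active covariates.

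When the omitted covariates are constant in time, one obtains the mixed proportional hazards model of Elbers & Ridder (1982). Its information matrix is singular (Hahn, 1994). Rank methods estimate the direction of its coefficient vector, provided that a continuous covariate is active (Han, 1987; Khan & Tamer, 2007). Fan et al. (2020) obtained the Euclidean rate $(d/n)^{1/2}$ for these methods when $d=o(n)$. For uncensored high-dimensional data, Han et al. (2017) studied a nonconvex smoothed rank criterion, and Neykov et al. (2016) proved support recovery under Gaussian designs. Dai et al. (2021) obtained the rate $n^{-1/3}$, up to sparsity and logarithmic factors, under an identifiability condition. Early failures were used by Heckman & Honoré (1989) to identify dependent competing risks, and by Horowitz (1999) to estimate the scale of the coefficients. These results do not determine when the active candidates can be recovered under a general design and unknown censoring.

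In this paper we find the minimax threshold for the smallest nonzero coefficient in three situations.

| Omitted covariates | Threshold |
|---|---|
| Constant in time, no effect on censoring | $r_1=(\log d/n)^{1/2}$ |
| Possibly time-dependent, no effect on censoring | $r_2=\max(r_1,\,n^{-1/3})$ |
| Possibly affecting censoring | $r_3=(\log d/n)^{1/3}$ |

The first threshold is the same as when nothing is omitted. In the second situation the cost is polynomial in $n$, but the threshold does not depend on $d$ until $\log d$ reaches $n^{1/3}$. In the third, the costs of omission and of dimension compound.

## 2. Generalized Information Criterion under Omitted Covariates

Let $T$ and $C$ be the failure and censoring times, and let $Z=(Z_1,\dots,Z_d)^T$ be the candidates, measured at baseline. Let the measurable process $W(t)$ be the total contribution of the omitted covariates to the log hazard. Given $Z$ and the path of $W$, the times $T$ and $C$ are independent, and $T$ has hazard

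$$h_0(t)\exp\{\beta_0^TZ+W(t)\}.\tag{1}$$

Follow-up ends at $\tau$. Put $X=\min(T,C,\tau)$, $Y(t)=I(X\ge t)$ and $N(t)=I(T\le t,\,T\le C)$ for $t\le\tau$. We observe $n$ independent copies of $(Z,Y,N)$. Their law and the dimension $d\ge3$ may change with $n$. The true model is $\alpha_0=\{j:\beta_{0j}\ne0\}$, and $\beta_{\min}=\min_{j\in\alpha_0}|\beta_{0j}|$.

Let $\ell_n$ be the log-partial likelihood based on $Z$, and let $\hat\beta_\alpha$ maximize it over model $\alpha$. Ni & Cai (2018) reduce tuning parameter selection to the criterion

$$\mathrm{GIC}^*(\alpha)=n^{-1}\{-\ell_n(\hat\beta_\alpha)+a_n|\alpha|\}.\tag{2}$$

We keep the penalty and change the measure of fit. Section 5 constructs an estimator $\hat\theta$ of a positive multiple of $\beta_0$. In the spirit of Wang & Leng (2007), define

$$\mathrm{GIC}^\dagger(\alpha)=\sum_{j\notin\alpha}\hat\theta_j^2+\frac{a_n}{n}|\alpha|.\tag{3}$$

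This is minimized by $\{j:\hat\theta_j^2>a_n/n\}$. If $\|\hat\theta-\beta\|_2^2/2$ is penalized by the lasso or SCAD with tuning parameter $\lambda$, the selected model is $\{j:|\hat\theta_j|>\lambda\}$. Choosing $\lambda$ by (3) is therefore equivalent to minimizing (3) over all models.

## 3. Notations and Regularity Conditions

Write $\eta=\beta_0^TZ$ and $H_0(t)=\int_0^th_0(u)\,du$. For a known constant $M\ge2$ we impose the following conditions.

(A) $H_0(\tau)=1$, $\sup_t|W(t)|\le M$, and $W$ is independent of $Z$.

(B) $\mathrm{pr}(X=\tau\mid Z)\ge1/M$ almost surely.

(C) $\|Z\|_\infty\le1$ and $\|\beta_0\|_1\le M$.

(D) $E|Z_j-a-\sum_{l\ne j}b_lZ_l|\ge1/M$ for every $j$ and all real $a,b_l$.

The equality in (A) is a normalization. Some restriction on the dependence between $W$ and $Z$ is unavoidable, since otherwise $W$ could absorb $\eta$. The bounds in (A) and (C) correspond to Conditions (C) and (F) of Ni & Cai (2018), applied to the candidates and the omitted covariates together. Condition (B) is a conditional version of their risk set condition. Condition (D) says that no candidate is nearly an affine function of the others. It allows binary covariates, powers and interactions.

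We consider three classes of laws satisfying (A) to (D).

- $\mathcal P_1$: $W$ is constant in time, and $C$ is independent of $W$ given $Z$.
- $\mathcal P_2$: $C$ is independent of $W$ given $Z$.
- $\mathcal P_3$: $\mathrm{pr}(C<t\mid Z)\le MH_0(t)$ for all $t\le\tau$.

In $\mathcal P_1$ and $\mathcal P_2$, censoring may depend on $Z$ in any way compatible with (B). In $\mathcal P_3$ it may also depend on $W$, but it cannot be concentrated at the start of follow-up. We show after the proof of Theorem 3 that this restriction cannot be removed.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $M$. For a function $\phi$, let $\|\phi\|_L$ be the larger of its supremum norm and its Lipschitz constant.

## 4. Asymptotic Properties of the Information Criteria

All proofs not given here are in the Supporting Materials. The first theorem answers the question of Ni & Cai (2018) in the negative, even in the most favorable class.

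**THEOREM 1:** *For some $M$ there is a fixed law in $\mathcal P_1$, with $d=3$, $\alpha_0=\{1,2\}$, one binary omitted covariate and $C=\tau$, such that for every sequence $a_n$,*

$$\mathrm{pr}\big[\mathrm{GIC}^*(\{1,3\})<\mathrm{GIC}^*(\alpha_0)\big]\to1.$$

*If $a_n\to\infty$ and $a_n=o(n)$, then $\{1,3\}$ minimizes (2) with probability tending to one.*

The failure lies in the measure of fit, because the two models have the same size. The next theorem supplies a replacement.

**THEOREM 2:** *For each $k\in\{1,2,3\}$ there is a randomized estimator $\hat\theta$, computable in time polynomial in $n$ and $d$, such that under every law in $\mathcal P_k$,*

$$E\|\hat\theta-\hat c\,\beta_0\|_\infty\le C_1r_k.$$

*Here $C_1$ depends only on $M$. For $k=1$, $\hat c$ is a random number in $[1/C_1,C_1]$. For $k=2,3$, $\hat c=1$.*

No other procedure can select at a smaller order of signal, whatever its computational cost.

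**THEOREM 3:** *There are absolute constants $M_0$ and $c_0>0$ such that, for $M\ge M_0$, $3\le d\le e^n$ and $k\in\{1,2,3\}$,*

$$\inf_{\hat\alpha}\ \sup_{\mathcal P_k:\ \beta_{\min}\ge c_0r_k}\mathrm{pr}(\hat\alpha\ne\alpha_0)\ge\frac14.$$

*For $k=1$ this holds with $W=0$. For $k=2$ it holds with $C=\tau$. For $k=3$ it holds with one binary omitted covariate that is constant in time.*

Suppose that $\|\hat\theta-\hat c\beta_0\|_\infty<(a_n/n)^{1/2}$ and $\hat c\beta_{\min}\ge2(a_n/n)^{1/2}$. Then $\hat\theta_j^2>a_n/n$ on $\alpha_0$, and $\hat\theta_j^2<a_n/n$ elsewhere. Theorem 2 and Markov's inequality therefore give the following result.

**THEOREM 4:** *Under a law in $\mathcal P_k$ with $\beta_{\min}\ge2C_1(a_n/n)^{1/2}$, with probability at least $1-C_1r_k(n/a_n)^{1/2}$, the unique minimizer of (3) is $\alpha_0$ and $\hat\theta$ has the correct signs on $\alpha_0$. In particular, (3) is uniformly consistent if*

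$$a_n/(nr_k^2)\to\infty\quad\text{and}\quad a_n=o(n\beta_{\min}^2).$$

By Theorems 3 and 4, a large multiple of $r_k$ suffices for any prescribed error probability, while a small multiple defeats every procedure.

For $k=1$ the lower requirement on the penalty is $a_n/\log d\to\infty$, as in Ni & Cai (2018). Their result for a correctly specified model also needs $d^4/n\to0$ and a signal condition that entails $\beta_{\min}\gg(d\log d/n)^{1/4}$. Theorem 4 permits $\log d=o(n)$ and $\beta_{\min}\gg(\log d/n)^{1/2}$.

## 5. Construction of the Estimators

Split the subjects into three subsamples of size $n_1=\lfloor n/3\rfloor$. Let $\mathbb P$ denote the average over the third subsample. Vectors indexed by that subsample are multiplied coordinatewise, and $Z_0=1$. Put $K_0=2Me^{2M}$, and let $K$ be a sufficiently large constant depending on $M$. We assume that $r_1$ is below a small constant depending on $M$. Otherwise $\hat\theta=0$ satisfies Theorem 2.

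*Step 1: instruments.* For each $j$, choose $A_j\in[-2M,2M]^{n_1}$ with $\mathbb PA_j=0$ to minimize $\max_{1\le l\le d}|\mathbb PA_jZ_l-I(j=l)|$. This is a bounded version of the construction of Javanmard & Montanari (2014). Let $\mathcal A=\{A_j,\ Z_j-\mathbb PZ_j:1\le j\le d\}$.

*Step 2: time points.* Let $t(\gamma)$ be the time of the $\lceil n_1\gamma\rceil$th observed failure in the first subsample, or $\tau$ if there is none.

*Step 3: risk scores.* Put $m=\lceil1/r_1\rceil$ and $R=\lfloor n_1/m\rfloor$. Form $R$ disjoint batches of size $m$ in the first subsample, and $R$ disjoint batches of size $m-1$ in the second. Let $\tilde Z_i$ be the vector $(Z^T,-Z^T)^T$ of subject $i$, and let $p_1$ be the uniform probability vector of length $2d$.

In round $v=1,\dots,R$, sort batch $v$ of the first subsample by $p_v^T\tilde Z_i$, breaking ties by independent uniform labels. Summing over the $m-1$ adjacent pairs, set

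$$G_v=\frac1m\sum_{(i,i')}\xi_{ii'}(\tilde Z_i-\tilde Z_{i'}),\qquad \xi_{ii'}=\int_0^\tau(Y_{i'}dN_i-Y_idN_{i'}),\qquad p_{v+1,j}\propto p_{vj}e^{G_{vj}/K}.$$

This combines the comparisons of Gehan (1965) with the update of Kivinen & Warmuth (1997). Alternating a sort with a linear update is as in Kalai & Sastry (2009).

Now take a subject $i$ of the third subsample. For each $v$, sort it together with batch $v$ of the second subsample by the same rule. Match it to its successor, or to its predecessor if it is last. Let $\bar N_i$ and $\bar Y_i$ be the sums of $N$ and $Y$ over its $R$ matches. Its score is the truncated Nelson–Aalen estimate

$$s_i=\min\Big[M,\ \int_0^\tau\frac{d\bar N_i}{\max\{\bar Y_i,\,R/(2M)\}}\Big].$$

*Step 4: balanced outcomes.* For $y\in\mathbb R^{n_1}$, define

$$\|y\|_*=\int_{-1}^M\ \max_{A\in\mathcal A\cup\{1\},\ 0\le l\le d}\big|\mathbb P\,yAZ_lI(s>x)\big|\,dx.$$

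Assign each subject of the third subsample to half 1 or half 2 by a fair coin. For $a=1,2$, let $Y^{(a)}$ and $N^{(a)}$ equal $Y$ and $N$ on half $a$, and zero elsewhere. Choose $\omega^{(a)}(t)\in[0,2M]^{n_1}$ to minimize $\|\omega Y^{(a)}(t)-1\|_*$, breaking ties by a fixed measurable rule. Put

$$L_i^{(a)}(t)=\int_0^t\omega_i^{(a)}\,dN_i^{(a)}.$$

These are balancing weights (Zubizarreta, 2015; Athey et al., 2018), recomputed in every risk set so that they are predictable.

*Step 5: transformed moments.* Given $y$, let $\hat y=\hat\phi(s)$ be its least squares fit among $K$-Lipschitz functions from $[0,M]$ to $[1/K,K]$. For differentiable $\Gamma$, define

$$U_A(\Gamma;y)=\mathbb PA\{\Gamma(\hat y)+\Gamma'(\hat y)(y-\hat y)\}.$$

*The estimator for $\mathcal P_1$.* Put $\gamma_0=e^{-4M-2}/K_0$. Consider functions $\Gamma$ on $[1/K,K]$ with $\Gamma(1)=0$, $\Gamma'\ge1/K$ and $\|\Gamma'\|_L\le K$, whose derivative is linear on each of $n$ equal subintervals. Among them, let $\hat\Gamma$ minimize

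$$Q(\Gamma)=\max_{A\in\mathcal A}\ \sup_{t(\gamma_0)\le t\le\tau}\big|U_A\{\Gamma;L^{(1)}(t)\}-U_A\{\Gamma;L^{(1)}(\tau)\}\big|.$$

Set $\hat\theta_j=U_{A_j}\{\hat\Gamma;L^{(1)}(\tau)\}$. Thus we transform the cumulative hazard until its regression slopes are constant in time. Lemma 5 shows that this forces the slopes to be proportional to $\beta_0$. Constancy in time takes the place of the design symmetry used by Li & Duan (1989).

*The estimator for $\mathcal P_2$.* Let $\Gamma_l(x)=\cos(\pi lx/K)$. Group together the indices $j$ that have the same integer vector

$$\big(\lfloor nU_{A_j}\{\Gamma_l;L^{(1)}(\tau)\}\rfloor\big)_{1\le l\le n^{1/8}}.$$

Let $\mathcal J$ consist of the smallest index in each group. Put $\gamma_1=n^{-1/6}$, $\gamma_2=n^{-1/3}$, and

$$D_j=\mathbb PA_jL^{(1)}\{t(\gamma_1)\},\qquad \tilde\theta_j(\gamma)=U_{A_j}\big[\log;L^{(2)}\{t(\gamma)\}/\gamma\big].$$

Let $j^*$ maximize $|D_j|$ over $\mathcal J$. With $0/0=0$, set

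$$\hat\theta_j=\tilde\theta_j(\gamma_1)+\frac{D_j}{D_{j^*}}\{\tilde\theta_{j^*}(\gamma_2)-\tilde\theta_{j^*}(\gamma_1)\},\qquad j\in\mathcal J.\tag{4}$$

Give every other index the value of its group's representative, and truncate to $[-M,M]$. The bias at time $t(\gamma_1)$ depends, to first order, on one unknown scalar. The scarce failures before $t(\gamma_2)$ are used to estimate only that scalar, which is why $\log d$ does not multiply $n^{-1/3}$.

*The estimator for $\mathcal P_3$.* Only Steps 1 and 2 are needed. Put $y=N\{t(r_3)\}/r_3$, and let $\mathbb P'$ be the average over the second subsample. Let $\hat\mu=\hat a+\hat b^TZ$ minimize

$$\mathbb Pe^{a+b^TZ}-\mathbb P'y(a+b^TZ)\quad\text{over }|a|\le K,\ \|b\|_1\le M.$$

Set $\hat\theta_j=\mathbb PA_j(\hat\mu+ye^{-\hat\mu})$, truncated to $[-M,M]$.

Every supremum over $t$ and integral over $x$ above involves at most $n+1$ distinct values. The estimators therefore require sorting and polynomially many convex programs of polynomial size. The proofs only compare objective values with those of feasible points, so it suffices to solve each program to accuracy $1/n$.

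## 6. Discussion

For variable selection, omitted covariates leave the rate unchanged if they are stable over time and unrelated to censoring. Dropping either property makes the problem polynomially harder. In the second class, a brief change in the omitted risk near the start of follow-up can imitate the effect of a candidate for the rest of the study. In the third, a brief period of selective dropout can do the same for any one of the $d$ candidates.

Our results concern rates. The constants are large, the estimators use the bound $M$, and we have not studied their numerical performance. Unlike Ni & Cai (2018), we require the candidates to be constant in time. The thresholds for time-dependent candidates, and for growing $\|\beta_0\|_1$, remain open.

## Supporting Materials

A martingale that starts at zero, has jumps at most $a$ in absolute value and has predictable variation at most $v$ satisfies $\mathrm{pr}(\sup_t|\mathcal M(t)|\ge x)\le2\exp\{-x^2/(2v+2ax)\}$ (Freedman, 1975; van de Geer, 1995). For $J$ such martingales, a union bound and integration give

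$$E\max_{j\le J}\sup_t|\mathcal M_j(t)|\lesssim\{v\log(2J)\}^{1/2}+a\log(2J).\tag{S1}$$

This includes centered sums of independent bounded variables.

Let $B(t)=\int_0^te^{W}dH_0$ and $\Psi_t(x)=-\log E\exp\{-e^xB(t)\}$. By (A), the cumulative hazard of subject $i$ given its candidates is $\Lambda_i(t)=\Psi_t(\eta_i)$. Write $E_{t,x}$ for expectation under the law of $W$ tilted by $\exp\{-e^xB(t)\}$. Then

$$\Psi_t(x)=\int_0^t\psi_u(x)\,dH_0(u),\qquad \psi_t(x)=e^xE_{t,x}e^{W(t)},\qquad \Psi_t'(x)=e^xE_{t,x}B(t).$$

Since $e^{-M}H_0\le B\le e^MH_0$, on any bounded range of $x$ determined by $M$ we have

$$\Psi_t(x)\asymp\Psi_t'(x)\asymp H_0(t),\qquad|\psi_t^{(l)}(x)|\lesssim1\quad(0\le l\le5).\tag{S2}$$

Taylor expansion gives $\Psi_t(x)=e^xEB(t)-e^{2x}\mathrm{var}\{B(t)\}/2+O\{H_0(t)^3\}$. Hence, when $H_0(t)>0$,

$$\log\Psi_t(x)=\log EB(t)+x-\sigma_t\Psi_t(x)+O\{H_0(t)^2\},\qquad \sigma_t=\frac{\mathrm{var}\,B(t)}{2\{EB(t)\}^2}\lesssim1.\tag{S3}$$

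In $\mathcal P_2$, which contains $\mathcal P_1$, the times $T$ and $C$ are independent given $Z$. There the processes $N_i-\int Y_id\Lambda_i$ are orthogonal martingales given the candidates, with no common jumps.

**LEMMA 1:** *Under (A) to (D), $E\max_j|\mathbb PA_j\eta-\beta_{0j}|\lesssim r_1$. Moreover, for $n^{-1/3}\le\gamma\le1/K_0$, except with probability $O(r_1)$,*

$$\gamma/K_0\le H_0\{t(\gamma)\}\le K_0\gamma.\tag{S4}$$

*Proof.* By (D), the functional $a+b^TZ\mapsto b_j$ has norm at most $M$ on a subspace of $L^1$. The Hahn–Banach theorem gives a function $A_j^0(Z)$ with $|A_j^0|\le M$, $EA_j^0=0$ and $EA_j^0Z_l=I(j=l)$. The vector $A_j^0-\mathbb PA_j^0$ is feasible in Step 1. By (S1), therefore, $E\max_{j,l}|\mathbb PA_jZ_l-I(j=l)|\lesssim r_1$. The first claim follows from (C).

The continuous function $F(t)=EN(t)=E\int_0^tYe^{\eta+W}dH_0$ satisfies $2H_0/K_0\le F\le K_0H_0/2$. Apply Chebyshev's inequality to the failure counts at times where $F=\gamma/2$ and $F=2\gamma$. It gives $\gamma/2\le F\{t(\gamma)\}\le2\gamma$ except with probability $O\{1/(n\gamma)\}=O(r_1)$. ∎

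Let $\phi_0(s)$ be $\Psi_\tau^{-1}$ evaluated at the point of $[\Psi_\tau(-M),\Psi_\tau(M)]$ nearest to $s$. Then $|\phi_0|\le M$ and $\|\phi_0\|_L\lesssim1$. Put $\epsilon_i=\eta_i-\phi_0(s_i)$.

**LEMMA 2:** *In $\mathcal P_2$, $E\,\mathbb P\epsilon^2\lesssim r_1$.*

*Proof.* Given the candidates, the mean of $\xi_{ii'}$ equals that of $(\Lambda_i-\Lambda_{i'})\{\min(X_i,X_{i'})\}$. The minimum equals $\tau$ with conditional probability at least $M^{-2}$. By (S2), the conditional mean is therefore $\rho_{ii'}(\eta_i-\eta_{i'})$ for some $\rho_{ii'}\asymp1$.

Let $\Delta_v=E\{m^{-1}\sum(\eta_i-\eta_{i'})^2\}$, where the sum is over the adjacent pairs of round $v$. By (C), there is a probability vector $p_*$ with $\eta=Mp_*^T\tilde Z$. Thus $Ep_*^TG_v\gtrsim\Delta_v$.

Condition on earlier rounds and on the candidates and labels of the current batch. The summands of $G_{vj}$ are then bounded and 1-dependent. Its conditional variance is $O(1/m)$, and its squared conditional mean is $O\{m^{-1}\sum(\eta_i-\eta_{i'})^2\}$. Hence

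$$E\sum_jp_{vj}G_{vj}^2\lesssim\Delta_v+1/m.$$

Also $|p_v^TG_v|\le2/m$, because $|\xi_{ii'}|\le1$ and the gaps between sorted values add up to at most 2.

The update rule gives

$$\sum_v\log\sum_jp_{vj}e^{G_{vj}/K}=\log\Big(\frac1{2d}\sum_je^{\sum_vG_{vj}/K}\Big)\ge\frac1K\sum_vp_*^TG_v-\log(2d).$$

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\sum_vp_*^TG_v\le K\log(2d)+\frac{2R}m+\frac1K\sum_v\sum_jp_{vj}G_{vj}^2.$$

Take expectations. For large $K$, the terms in $\Delta_v$ on the right are absorbed by the left side. Since $R\asymp nr_1$,

$$\frac1R\sum_v\Delta_v\lesssim\frac{\log d}R+\frac1m\lesssim r_1.$$

Now fix a subject $i$ of the third subsample, and let $i_v$ be its match in round $v$. Subject $i$ and the matching batch form an i.i.d. sample of size $m$, independent of $p_v$. By exchangeability, $E(\eta_{i_v}-\eta_i)^2\le2\Delta_v$.

Given the first subsample and all candidates and labels, the outcomes of the matches are independent. With $D=\max\{\bar Y_i,R/(2M)\}$,

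$$\int_0^\tau\frac{d\bar N_i}D-\Lambda_i(\tau)=\int_0^\tau\frac{\sum_v(dN_{i_v}-Y_{i_v}d\Lambda_{i_v})}D+\int_0^\tau\frac{\sum_vY_{i_v}d(\Lambda_{i_v}-\Lambda_i)}D+\int_0^\tau\Big(\frac{\bar Y_i}D-1\Big)d\Lambda_i.$$

The first term has second moment $O(1/R)$. The second is $O(R^{-1}\sum_v|\eta_{i_v}-\eta_i|)$ by (S2). The third is bounded, and vanishes unless $\bar Y_i(\tau)<R/(2M)$. That event has probability $O(1/R)$, by (B) and Chebyshev's inequality.

Condition (B) also gives $\Lambda_i(\tau)\le\log M$, so truncation at $M$ does not increase the error. Thus $E\{s_i-\Lambda_i(\tau)\}^2\lesssim r_1$. Finally, $\eta_i=\phi_0\{\Lambda_i(\tau)\}$ and $\phi_0$ is Lipschitz. ∎

For $\mathcal B\subset\mathcal A\cup\{1\}$, define

$$\Xi^{(a)}(\mathcal B,h)=\max_{A\in\mathcal B}\ \sup_{t:\,H_0(t)\le h}\ \sup_{\|\phi\|_L\le1}\big|\mathbb PA\phi(s)\{L^{(a)}(t)-\Lambda(t)\}\big|.$$

**LEMMA 3:** *In $\mathcal P_2$, suppose that $\mathcal B$ is chosen without using the outcomes of half $a$, and that $\log(2|\mathcal B|)\le q$. For nonrandom $q$ and $h$,*

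$$E\,\Xi^{(a)}(\mathcal B,h)\lesssim(hq/n)^{1/2}+q/n+hr_1.$$

*Proof.* We drop the superscript $a$. A Lipschitz function on $[0,M]$ can be written as

$$\phi(s)=\int_{-1}^M\dot\phi(x)I(s>x)\,dx,\qquad|\dot\phi|\le\|\phi\|_L,\tag{S5}$$

by taking $\dot\phi=\phi(0)$ on $[-1,0)$ and $\dot\phi=\phi'$ elsewhere. Decompose

$$L_i(t)-\Lambda_i(t)=\int_0^t\omega_i(dN_i-Y_id\Lambda_i)+\int_0^t(\omega_iY_i-1)\psi_u(\eta_i)\,dH_0(u).$$

For the first term, condition on the coins, the labels and all observations except the outcomes of half $a$. The weights are predictable. After multiplication by $AI(s>x)$ and averaging, the term is a martingale with jumps $O(1/n)$. Its predictable variation is $O(h/n)$ on $\{t:H_0(t)\le h\}$. Applying (S1) for each $x$ and integrating in (S5) gives the first two terms of the bound.

For the second term, (S2) gives

$$\psi_u(\eta)=\psi_u\{\phi_0(s)\}+\psi_u'\{\phi_0(s)\}\{\beta_0^TZ-\phi_0(s)\}+O(\epsilon^2).$$

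So, for $\|\phi\|_L\le1$, we can write $\phi(s)\psi_u(\eta)=\sum_{l=0}^dZ_l\tilde\phi_l(s)+O(\epsilon^2)$, where $\sum_l\|\tilde\phi_l\|_L\lesssim1$ by (C). By (S5), uniformly in $A$ and $\phi$,

$$\big|\mathbb PA\phi(s)\{\omega(u)Y(u)-1\}\psi_u(\eta)\big|\lesssim\|\omega(u)Y(u)-1\|_*+\mathbb P\epsilon^2.$$

The weights $2/\mathrm{pr}(X\ge u\mid Z)$ are feasible in Step 4, by (B). Now condition only on the first two subsamples, the labels and the candidates. With these weights, the coordinates of $\omega Y(u)-1$ are independent, bounded and centered. By (S1) and the minimizing property of $\omega(u)$, we get $E\|\omega(u)Y(u)-1\|_*\lesssim r_1$. Lemma 2 and integration over $u$ give the term $hr_1$. ∎

**LEMMA 4:** *Suppose that $\gamma_0/K_0\le H_0(t)/\gamma\le K_0$, $H_0(t)\le h$ and $1\in\mathcal B$. Then, for all $A\in\mathcal B$ and all $\Gamma$ with Lipschitz derivative on $[1/K,K]$,*

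$$\big|U_A\{\Gamma;L^{(a)}(t)/\gamma\}-\mathbb PA\,\Gamma\{\Lambda(t)/\gamma\}\big|\lesssim\|\Gamma'\|_L\big\{\Xi^{(a)}(\mathcal B,h)/\gamma+\mathbb P\epsilon^2\big\}.$$

*Proof.* Put $y=L^{(a)}(t)/\gamma$, $\mu=\Lambda(t)/\gamma$ and $\zeta=\Xi^{(a)}(\mathcal B,h)/\gamma$. By (S2), for large $K$, all $\mu_i$ lie in $[1/K,K]$ and $\phi_1=(\Psi_t\circ\phi_0)/\gamma$ is feasible in Step 5. Moreover, $|\phi_1(s)-\mu|\lesssim|\epsilon|$. The least squares property gives

$$\mathbb P(\hat y-\mu)^2\le\mathbb P\{\phi_1(s)-\mu\}^2+2\mathbb P\{\hat y-\phi_1(s)\}(y-\mu)\lesssim\mathbb P\epsilon^2+\zeta.$$

The difference in the lemma equals

$$\mathbb PA\Gamma'(\hat y)(y-\mu)+\mathbb PA\{\Gamma(\hat y)+\Gamma'(\hat y)(\mu-\hat y)-\Gamma(\mu)\}.$$

The first term is $O(\|\Gamma'\|_L\zeta)$, since $\Gamma'(\hat y)$ is a Lipschitz function of $s$. The second is $O\{\|\Gamma'\|_L\mathbb P(\hat y-\mu)^2\}$. ∎

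**LEMMA 5:** *Let $\zeta$ be a random variable with mean zero and $|\zeta|\le w$, and let $g$ be continuously differentiable. Put $\mathcal I=[-w-1,w+1]$ and $m_A(u)=E\{Ag(u+\zeta)\}$. Suppose that $m_\zeta$ has oscillation at most $\kappa$ on $\mathcal I$. Then there is $c\in[\min_{\mathcal I}g',\max_{\mathcal I}g']$ such that, for every bounded $A$ with mean zero and every real $\theta$,*

$$|\theta-cE(A\zeta)|\le\sup_{u\in\mathcal I}|m_A(u)-\theta|+\kappa\|A\|_\infty/4.$$

*Proof.* If $\sigma^2=E\zeta^2$ is zero, then $m_A=0$ and the claim is immediate. Otherwise, let $\zeta^*$ have the density $E\{\zeta I(\zeta>x)\}/\sigma^2$ on $[-w,w]$. This is the zero-bias law of Goldstein & Reinert (1997). By Fubini's theorem, $E\zeta f(\zeta)=\sigma^2Ef'(\zeta^*)$ for continuously differentiable $f$.

Let $U$ be independent and uniform on $[-1,1]$, and put $\bar g(x)=Eg(x+U+\zeta^*)$. For $|x|\le w$,

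$$\bar g'(x)=\frac1{2\sigma^2}\int_{x-1}^{x+1}m_\zeta(u)\,du,\qquad\text{so}\qquad|\bar g''(x)|\le\frac{\kappa}{2\sigma^2}.$$

Take $c=\bar g'(0)=Eg'(U+\zeta^*)$. Taylor's formula and $EA=0$ give

$$|EA\bar g(\zeta)-cEA\zeta|\le\frac{\kappa}{4\sigma^2}E(|A|\zeta^2)\le\kappa\|A\|_\infty/4.$$

Finally, $EA\bar g(\zeta)=Em_A(U+\zeta^*)$ is an average of $m_A$ over $\mathcal I$. ∎

*Proof of Theorem 1.* Take $\tau=C=1$ and $H_0(t)=t$. Let $J$ be uniform on $\{0,1,2,3\}$, and put $Z=\{J/3,I(J=2),I(J=3)\}^T$. Let $e^W=\rho V$, where $V$ is uniform on $\{1/2,3/2\}$ and $\rho>0$. Let $\beta_0=(3\log2,y,0)^T$ with $0\le y\le\rho$. In this proof, $O(\cdot)$ refers to $\rho\to0$.

Given $Z$, the survival function is $S=E\{\exp(-\rho te^\eta V)\mid Z\}$. The density is $\rho f$, where $f=Se^\eta\{1-\rho te^\eta/4+O(\rho^2)\}$. Up to terms free of $b$, $n^{-1}\ell_n(b)$ converges in probability, locally uniformly, to $\rho\ell(b)$, where

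$$\ell(b)=\int_0^1\big\{E(b^TZf)-E(f)\log E(Se^{b^TZ})\big\}\,dt.$$

This function is strictly concave in $b$. It is smooth in $(b,y,\rho)$, including at $\rho=0$. Let $\mathrm{cov}_*$ denote covariance under the law of $Z$ tilted by $e^\eta$. Then

$$\nabla\ell(\beta_0)=-\frac\rho8E(e^\eta)\,\mathrm{cov}_*(Z,e^\eta)+O(\rho^2),\qquad\nabla^2\ell(\beta_0)=-E(e^\eta)\,\mathrm{cov}_*(Z)+O(\rho).$$

At $y=0$ we have $e^\eta=2^J=1+3Z_1+Z_2+4Z_3$. By the implicit function theorem, the maximizer of $\ell$ is continuous in $y$ and satisfies

$$b^*=\beta_0-\frac\rho8(3,1,4)^T+O(\rho^2),$$

uniformly for $0\le y\le\rho$. Fix a small $\rho$. Then $b_1^*>0>b_3^*$, while $b_2^*$ is negative at $y=0$ and positive at $y=\rho$. Choose $y\in(0,\rho)$ with $b_2^*=0$. The resulting law has $\alpha_0=\{1,2\}$ and lies in $\mathcal P_1$ for large $M$.

By concavity, the maximized normalized log-partial likelihood of each model converges to the corresponding maximum of $\rho\ell$. This maximum is strictly smaller than $\rho\ell(b^*)$ unless the model contains $\{1,3\}$. The first assertion follows, since the two penalties are equal.

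If $a_n=o(n)$, only $\{1,3\}$ and the full model remain in contention. With bounded covariates and a nonsingular limiting Hessian, the full-model estimator is $b^*+O_p(n^{-1/2})$ (Lin & Wei, 1989). The Hessian of $\ell_n/n$ is bounded, so the gain of the full model over $\{1,3\}$ is $O_p(1)$. It therefore loses when $a_n\to\infty$. ∎

*Proof of Theorem 2.* All three estimators are bounded by a constant depending on $M$. By Lemma 1, we may work on the event that (S4) holds for $\gamma_0,\gamma_1,\gamma_2$ and $r_3$, and take $\hat c=1$ outside it. For $k=1,2$, put

$$\delta=\Xi^{(1)}(\mathcal A\cup\{1\},1)+\mathbb P\epsilon^2+\max_j|\mathbb PA_j\eta-\beta_{0j}|+1/n.$$

Lemmas 1 to 3 give $E\delta\lesssim r_1$.

*Case $k=1$.* Here $\Lambda(t)=\Psi_\tau\{\eta+\log H_0(t)\}$. Let $\Gamma_0$ equal $\Psi_\tau^{-1}$ on the image of $[\log(\gamma_0/K_0)-M,\,M]$ under $\Psi_\tau$, and extend it linearly beyond. For $A\in\mathcal A$ and $t\ge t(\gamma_0)$,

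$$\mathbb PA\Gamma_0\{\Lambda(t)\}=\mathbb PA\eta,$$

which does not depend on $t$. By (S2), $\Gamma_0'\ge1/K$ and $\|\Gamma_0'\|_L\le K$ for large $K$. Linear interpolation of $\Gamma_0'$ gives a feasible function that differs from $\Gamma_0$ by a constant plus $O(1/n)$. Lemma 4 with $\gamma=1$ then shows that $Q(\hat\Gamma)\lesssim\delta$. Applying Lemma 4 again, to $\hat\Gamma$, we obtain

$$\max_{A\in\mathcal A}\ \sup_{t(\gamma_0)\le t\le\tau}\big|\mathbb PA\hat\Gamma\{\Lambda(t)\}-U_A\{\hat\Gamma;L^{(1)}(\tau)\}\big|\lesssim\delta.\tag{S6}$$

Extend $\hat\Gamma$ linearly to the real line. We apply Lemma 5 under the empirical law $\mathbb P$, with

$$\zeta=\eta-\mathbb P\eta,\qquad w=2M,\qquad g(x)=\hat\Gamma\{\Psi_\tau(x+\mathbb P\eta-2M-1)\}.$$

By (S4), $\log H_0(t)$ covers $[-4M-2,0]$ as $t$ ranges over $[t(\gamma_0),\tau]$. So for each $u\in\mathcal I$ there is such a $t$ with $g(u+\zeta)=\hat\Gamma\{\Lambda(t)\}$.

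Since $\zeta=\sum_l\beta_{0l}(Z_l-\mathbb PZ_l)$, (S6) and (C) give $\kappa\lesssim\delta$. They also give $\sup_{\mathcal I}|m_{A_j}-\hat\theta_j|\lesssim\delta$. As $g'\asymp1$ on $\mathcal I$, Lemma 5 supplies $\hat c\asymp1$ with $\max_j|\hat\theta_j-\hat c\,\mathbb PA_j\eta|\lesssim\delta$. Hence $\|\hat\theta-\hat c\beta_0\|_\infty\lesssim\delta$.

*Case $k=2$.* We first show that coefficients in the same group nearly agree. Write $U_j(\Gamma)=U_{A_j}\{\Gamma;L^{(1)}(\tau)\}$. This is linear in $\Gamma$ and vanishes on constants. Since $0\le L^{(1)}\le2M$, we have $|U_j(\Gamma_l)|\lesssim l$. Counting the possible integer vectors gives

$$\log|\mathcal J|\lesssim n^{1/8}\log n\lesssim n^{1/6}.$$

Fix a smooth function $\chi$ that equals $x$ on $[-M,M]$ and vanishes outside $[-M-1,M+1]$. Put $\Gamma_*=\chi\circ\Psi_\tau^{-1}$. By (S2), $\Gamma_*$ has five bounded derivatives and, for large $K$, compact support in $(0,K)$. Its cosine coefficients are therefore $O(l^{-5})$. For $j,j'$ in the same group,

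$$|U_j(\Gamma_*)-U_{j'}(\Gamma_*)|\lesssim n^{-1}+\sum_{l>n^{1/8}}l^{-4}\lesssim n^{-1/3}.$$

Since $\Gamma_*\{\Lambda(\tau)\}=\eta$, Lemma 4 yields

$$|\beta_{0j}-\beta_{0j'}|\lesssim\delta+n^{-1/3}.\tag{S7}$$

Next, put $\mathcal B_1=\{1\}\cup\{A_j:j\in\mathcal J\}$, $\mathcal B_2=\{1,A_{j^*}\}$, and

$$\delta'=\delta+n^{-1/3}+\sum_{l=1}^2\Xi^{(2)}(\mathcal B_l,K_0\gamma_l)/\gamma_l.$$

Neither set uses the outcomes of half 2. Apply Lemma 3 with $q\asymp n^{1/6}$ for $\mathcal B_1$, and with $q\asymp1$ for $\mathcal B_2$. In both cases $q/(n\gamma_l)\asymp n^{-2/3}$, so $E\delta'\lesssim r_2$.

We have $D_j=\mathbb PA_j\Lambda\{t(\gamma_1)\}+O(\delta)$ and $\gamma_1^2=\gamma_2=n^{-1/3}$. Lemma 4 and (S3) now give, uniformly over $j\in\mathcal J$,

$$\tilde\theta_j(\gamma_1)=\beta_{0j}-\sigma_{t(\gamma_1)}D_j+O(\delta'),\qquad\tilde\theta_{j^*}(\gamma_2)=\beta_{0j^*}+O(\delta').$$

The terms in $\sigma_{t(\gamma_1)}$ cancel in (4), and $|D_j/D_{j^*}|\le1$. Thus $|\hat\theta_j-\beta_{0j}|\lesssim\delta'$ on $\mathcal J$. By (S7), the same holds for every $j$. Truncation does not increase the error.

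*Case $k=3$.* Condition on the first subsample, and put $t=t(r_3)$. In $\mathcal P_3$ we have $\mathrm{pr}(X<u\mid Z)\lesssim H_0(u)$. Hence, by (A) and (S4),

$$E(y\mid Z)=\frac{e^\eta}{r_3}\int_0^tE\{Y(u)e^{W(u)}\mid Z\}\,dH_0(u)=e^\mu+O(r_3),$$

where $\mu=\eta+\log\{EB(t)/r_3\}$. This $\mu$ is feasible for large $K$.

We also have $0\le y\le1/r_3$ and $E(y^2\mid Z)\lesssim1/r_3$. By (S1), the largest of $d+1$ centered averages of bounded multiples of $y$ has expected absolute value of order at most

$$\{\log d/(nr_3)\}^{1/2}+\log d/(nr_3)\lesssim r_3.\tag{S8}$$

The minimizing property of $\hat\mu$, and strong convexity of the exponential on bounded sets, give

$$\mathbb P(\hat\mu-\mu)^2\lesssim\mathbb P'y(\hat\mu-\mu)-\mathbb Pe^\mu(\hat\mu-\mu)\lesssim\max_{0\le l\le d}|\mathbb P'yZ_l-\mathbb Pe^\mu Z_l|.$$

The right side has expectation $O(r_3)$, by (S1) and (S8). Since $\mathbb PA_j=0$, before truncation,

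$$\hat\theta_j-\mathbb PA_j\eta=\mathbb PA_je^{-\hat\mu}(y-e^\mu)+\mathbb PA_j\{e^{\mu-\hat\mu}-1-(\mu-\hat\mu)\}.$$

The bounded multipliers $A_je^{-\hat\mu}$ do not use outcomes of the third subsample. So the first term has expected maximum $O(r_3)$, by (S8). The second is $O\{\mathbb P(\hat\mu-\mu)^2\}$. Lemma 1 completes the proof. ∎

*Proof of Theorem 3.* We use two standard bounds (Tsybakov, 2009, Chapter 2). If $d$ laws each have Kullback–Leibler divergence at most $\kappa$ from a common reference law, then any rule for choosing among them has maximal error at least $1-(\kappa+\log2)/\log d$. For two laws with divergence at most $1/2$, the maximal error is at least $1/4$.

Take $\tau=1$, $H_0(t)=t$ and $0<b\le1/8$. All constants in this proof are absolute.

*Case $k=1$.* Let $Z$ be uniform on $\{-1,1\}^d$, $W=0$ and $C=1$. Under law $j$, let $\eta=bZ_j$. The divergence of the sample from the law with $\eta=0$ is $O(nb^2)$. Taking $b$ to be a small multiple of $r_1$ proves the claim, since $1-\log2/\log3>1/4$.

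*Case $k=3$.* Keep this design and $\eta=bZ_j$, and let $e^W$ be uniform on $\{1,3\}$. Writing $z=Z_j$, define $q(t)$ and $D(t)$ by

$$1+2q(t)=2e^{-z\min(t,b)},\qquad D(t)=-2e^{bz}-\frac{d}{dt}\log\frac{q(t)}{1-q(t)}.$$

Then $q(0)=1/2$, $0.38<q<0.64$ and $|D|<8$. Let the censoring hazard be $8-qD$ when $e^W=1$, and $8+(1-q)D$ when $e^W=3$. Both lie in $[0,16]$, so the law belongs to $\mathcal P_3$ for large $M$.

Among subjects at risk, the log odds of $e^W=3$ start at zero and have derivative $-2e^{bz}-D$. Therefore $\mathrm{pr}(e^W=3\mid X\ge t,Z)=q(t)$. The observed censoring hazard is thus 8, and the observed failure hazard is

$$e^{bz}\{1+2q(t)\}=2e^{z(b-t)_+}.$$

Take the reference law with constant censoring and failure hazards 8 and 2. The divergence of the sample from it is $O\{n\int_0^b(b-t)^2dt\}=O(nb^3)$. Now take $b$ to be a small multiple of $r_3$.

*Case $k=2$.* Since $\mathcal P_1\subset\mathcal P_2$, it suffices to obtain the rate $n^{-1/3}$. Let $J$ be uniform on $\{0,1,2\}$, $Z_1=J/2$ and $Z_2=I(J=2)$. Let the other candidates be independent uniform signs, and take $C=1$. Condition (D) holds for the signs by independence. It holds for $Z_1,Z_2$ by Jensen's inequality given $J$, because $1,Z_1,Z_2$ are linearly independent.

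Let $V$ have density $p(v)=30(v-1)^2(2-v)^2$ on $[1,2]$. Let $g$ be the value of $-\{vp(v)\}'/p(v)$ at $V$. Then $Eg^2<\infty$, and integration by parts gives

$$Eg=0,\qquad E(ge^{-aV})=-aE(Ve^{-aV}).\tag{S9}$$

Put $x=2^J$ and $\tilde x=x(1+bx)$. Truncate $bg$ to $[-t/4,t/4]$, subtract the mean of the result, and call the difference $G_t$. With a dot denoting the time derivative, $G_0=0$ and $|\dot G_t|\le1/2$.

Under the first law, let the cumulative hazard given $(J,V)$ be $xtV$. Then $\alpha_0=\{1\}$. Under the second, let it be $\tilde x(tV+G_t)$. This is model (1) with $e^{W(t)}=(1+b)(V+\dot G_t)$ and

$$\beta_{01}=2\log\frac{2(1+2b)}{1+b},\qquad\beta_{02}=\log\frac{(1+b)(1+4b)}{(1+2b)^2}\ge\frac b{10}.$$

So $\alpha_0=\{1,2\}$ under the second law. Both laws belong to $\mathcal P_2$ for large $M$.

Put $w_t=\min(1,b/t)$. Chebyshev's inequality gives $\mathrm{pr}(b|g|>t/4)\lesssim w_t^2$. Together with the Cauchy–Schwarz inequality, this yields

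$$E|\dot G_t|+E\dot G_t^2\lesssim w_t^2,\qquad EG_t^2\lesssim b^2,\qquad E|G_t-bg|\lesssim bw_t.$$

Fix $J$. Let $S_0$ and $S_1$ be the two survival functions, and put $Q_t=e^{-\tilde xtV}$. Since $E(G_t-bg)=0$,

$$S_1(t)=E\{Q_t(1-\tilde xbg)\}-\tilde xE\{(Q_t-1)(G_t-bg)\}+E\{Q_t(e^{-\tilde xG_t}-1+\tilde xG_t)\}.$$

By (S9), the first term is $E\{Q_t(1+b\tilde x^2tV)\}$. It is smooth in $(b,t)$, equals $S_0(t)$ at $b=0$, and has zero derivative in $b$ there. Its time derivative is therefore $\dot S_0(t)+O(b^2)$. The time derivatives of the other two terms are $O(bw_t+tw_t^2)$ and $O(b^2+bw_t)$. As $tw_t\le b\le w_t$,

$$|\dot S_1(t)-\dot S_0(t)|\lesssim bw_t,\qquad\{S_1(1)-S_0(1)\}^2\le\int_0^1(\dot S_1-\dot S_0)^2dt\lesssim b^3.$$

Both $-\dot S_0$ and $S_0(1)$ are bounded away from zero. The chi-squared divergence for one subject is thus $O(b^3)$, and the Kullback–Leibler divergence for the sample is $O(nb^3)$. Taking $b$ to be a small multiple of $n^{-1/3}$ completes the proof. ∎

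Finally, we show that the bound on early censoring in $\mathcal P_3$ cannot be removed. In the construction for $k=3$, fix $b=1/8$ and let $0<\nu\le1$. Replace $\min(t,b)$ by $\min(t/\nu,b)$. On $[0,\nu b]$, replace the constant 8 by $8/\nu$ in the censoring hazards, including that of the reference law. Conditions (A) to (D) hold with an absolute $M$, and the divergence is $O(n\nu)$. Letting $\nu\to0$ shows that, under (A) to (D) alone, even coefficients of fixed size cannot be selected reliably at any sample size.
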